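# Sign Matters: The Lifetime of Predictive State Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model of a time series should keep working for as long as data arrive. Predictive State Recurrent Neural Networks (PSRNNs) multiply their state by a matrix built from random Fourier features of each observation, and then normalize it. Existing guarantees for these features, orthogonal or not, concern a kernel matrix or a single regression. They do not say how long the network can run. We show that under Gaussian observation noise its lifetime is finite, because it forgets the sign of its state. This happens for all weights and all state dimensions if and only if the frequencies satisfy no integer relation with odd sum, a condition that holds almost surely.

For hidden Markov data we find the exact limiting law of this decay at initialization. With $m\to\infty$ frequencies the lifetime is only polynomial in $m$, and orthogonality does not change even its leading constant. With a single block of frequencies in high dimension, a wide kernel and small noise, orthogonality raises the lifetime to a power greater than $3/2$. Finally, a one-bit correction makes the approximation accurate uniformly in time.

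## 1 Introduction

Filters used in robotics and forecasting are fitted on short trajectories and then run on long ones. Their errors must therefore be controlled over time, and not only at each step.

PSRNNs (Downey et al., 2017) are recurrent networks modeled on Bayes filters. Choromanski, Downey and Boots (2018) equip them with orthogonal random features. They support this choice with bounds for the kernel ridge regression used at initialization, in which failure probabilities decay exponentially in the number of features.

The recurrence raises a further difficulty. A Fourier approximation of a positive kernel takes negative values. A Bayes filter divides by the total mass of its state, which cancels a negative factor. A PSRNN divides by the Euclidean norm, which does not. Its update is odd in the state, so one unusual observation can replace the state by its negative, and ordinary observations never undo the change.

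We therefore ask: **how long does a PSRNN remember its sign, and do orthogonal features make it remember longer?** We give four answers.

1. With Fourier features, no choice of weights preserves the sign forever, unless the frequencies satisfy an odd integer relation (Theorem 1).
2. In input dimension $n\ge2$, with unit bandwidth and noise variance $\sigma^2$, the initialized network loses its sign on the time scale $m^{(1+\sigma^2)/(2\sigma^2)}(\log m)^{1-n/2}$. The limiting decay curve is the same for independent and orthogonal features (Theorem 2).
3. When $m=n$, an orthogonal network can outlive an independent one by an exponential factor (Theorem 3).
4. With many features, only the sign is lost, and it can be restored (Theorem 4).

## 2 Related Work

Random Fourier features are due to Rahimi and Recht (2007), and their orthogonal version to Yu et al. (2016). Lin et al. (2020) extend the analysis of Choromanski et al. (2018) to more kernels and to uniform convergence on compact sets. These results bound additive errors. The events that determine the lifetime occur where the kernel is smaller than its additive error.

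The closest work is Downey et al. (2017). They justify Euclidean normalization for discrete observations, where states are nonnegative, and note that they have no consistency guarantee for continuous ones. Their architecture allows an additive bias. We study the bias-free update, which two-stage regression produces and which Choromanski et al. (2018) take as the definition.

Negative probabilities are a familiar defect of learned observable operator models (Zhao and Jaeger, 2010). The operator representation and the normalizing vector used below come from Hsu, Kakade and Zhang (2012), with a kernel version in Song et al. (2010). Our control of the filter between sign changes follows the Hilbert metric method (Birkhoff, 1957; Le Gland and Oudjane, 2004).

For strongly irreducible, proximal products of independent invertible matrices, a preferred sign on the sphere exists exactly when a proper convex cone is preserved (Guivarc'h and Le Page, 2016). Theorem 1 is in this spirit. It needs none of those hypotheses on the matrices, allows dependent inputs, and is uniform over all networks. We know of no earlier determination of the lifetime of a PSRNN.

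## 3 Predictive State Recurrent Neural Networks

Write $\operatorname{dir}(v)=v/|v|$, with $\operatorname{dir}(0)=0$. Frequencies $w_1,\dots,w_m\in\mathbb R^n$ define the features

$$\omega(o)=m^{-1/2}\big(\cos w_i^\top o,\ \sin w_i^\top o\big)_{i\le m}.$$

A PSRNN consists of a unit vector $q_1$ and a linear map $A$ from $\mathbb R^{2m}$ to square matrices. Its update is

$$q_{t+1}=\operatorname{dir}\big(A(\omega(o_t))\,q_t\big).\tag{1}$$

Random phases and linear projections of the features can be absorbed into $A$.

Throughout, $o_t=x_t+\xi_t$. The signal $x=(x_t)$ is stationary. The $\xi_t$ are independent $N(0,\sigma^2I_n)$ vectors with $\sigma>0$, independent of $x$.

**Definition 1.** For fixed frequencies, the *polarization* at time $t$ is

$$\Pi_t=\mathbb E\,\big|\mathbb E[q_t\mid x]\big|.$$

We write $\Pi_t^{\max}$ for its supremum over all state dimensions, all $A$ and all $q_1$.

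Polarization is necessary for prediction. Let $y$ be a square-integrable function of $o_t,o_{t+1},\dots$, and put $V=\mathbb E|y-\mathbb Ey|^2$. Since $y$ and $q_t$ are independent given $x$, every affine readout satisfies

$$\mathbb E|y-Bq_t-c|^2\ \ge\ V-2\,\mathbb E\big\langle y-\mathbb Ey,\ B\,\mathbb E[q_t\mid x]\big\rangle\ \ge\ V-2\|B\|\sqrt{V\Pi_t}.\tag{2}$$

If $\Pi_t\to0$, a fixed affine readout is asymptotically no better than predicting the mean.

### 3.1 Two-stage regression

Theorems 2–4 concern the following *hidden Markov setting*. We have $x_t=\mu_{s_t}$, where $\mu_1,\dots,\mu_k$ are distinct and $(s_t)$ is a stationary Markov chain. Its column-stochastic transition matrix $P$ is invertible, with entries at least $p_0>0$.

We initialize by two-stage regression (Hefny et al., 2015), with infinite data and vanishing ridge parameter. Let $\phi_t$ and $\eta_t$ be the given features of the future and the past. Let $U$ have columns $\mathbb E[\phi_t\mid s_t=s]$. We make the usual assumption that $U$ and $\mathbb E[e_{s_t}\eta_t^\top]$ have rank $k$. We also assume that the condition number of $U$ stays bounded in all limits.

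Let $z_t$ be the linear regression of $e_{s_t}$ on $\eta_t$. By conditional independence given $s_t$, the first stage returns $Uz_t$ and $\mathcal Tz_t$, where

$$\mathcal Te_s=UPe_s\otimes\mathbb E[\omega(o_t)\mid s_t=s].$$

The matrix $\mathbb Ez_tz_t^\top$ is invertible, so the second stage returns $\mathcal TU^+$. Starting from $q_1=\operatorname{dir}(\mathbb E\phi_t)$, the network is therefore

$$q_t=\operatorname{dir}(Ub_t),\qquad b_{t+1}=P\operatorname{diag}(\hat\ell(o_t))\,b_t,\tag{3}$$

where $b_1$ is the stationary law and

$$\hat\ell_s(o)=\hat g(o-\mu_s),\qquad \hat g(z)=\frac1m\sum_{i=1}^me^{-\sigma^2|w_i|^2/2}\cos(w_i^\top z).$$

We call (3) the *initialized network*.

## 4 Orthogonal Random Features

We use the Gaussian kernel of unit bandwidth and draw frequencies independently of the data. *Independent* frequencies are i.i.d. $N(0,I_n)$. *Orthogonal* frequencies come in independent blocks of $n$. In each block the directions form a Haar orthonormal basis, and the lengths are independent $\chi_n$ variables. We take $m$ to be a multiple of $n$.

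Under either scheme,

$$g(z):=\mathbb E\hat g(z)=(1+\sigma^2)^{-n/2}\exp\Big(-\frac{|z|^2}{2(1+\sigma^2)}\Big).$$

Replacing $\hat\ell_s$ in (3) by $\ell_s(o)=g(o-\mu_s)$ defines the *exact-kernel* states $b_t^*$ and $q_t^*$.

Put $f=(U^+)^\top\mathbf 1$. Since $b_t^*$ is positive, $f^\top q_t^*\ge1/\|U\|$ at all times. Thus the polarization of the exact-kernel network stays bounded away from zero.

## 5 The Theory of PSRNN Lifetimes

Proofs are in the Appendix.

### 5.1 Training cannot preserve the sign

An *odd relation* is an identity $\sum_ij_iw_i=0$ with integers $j_i$ whose sum is odd.

**Theorem 1 (finite lifetime).** *Fix any frequencies and any stationary signal. Then $\Pi_t^{\max}\to0$ if and only if the frequencies satisfy no odd relation. If they satisfy one, there is a PSRNN whose polarization has a positive limit.*

Fix a nontrivial relation, and condition on all directions and on all lengths except one that occurs in it. At most one value of the remaining length satisfies the relation. Hence both sampling schemes almost surely have no odd relation. The same holds for Hadamard directions with independent continuous lengths.

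The supremum in Theorem 1 covers every outcome of backpropagation on the weights in (1).

### 5.2 Many features

**Theorem 2 (exact decay law).** *Fix a hidden Markov setting with $n\ge2$, and put*

$$\gamma=\frac{1+\sigma^2}{2\sigma^2},\qquad T_m=m^\gamma(\log m)^{1-n/2}.$$

*There is a constant $\Lambda\in(0,\infty)$, the same for independent and orthogonal frequencies, such that the initialized network satisfies the following as $m\to\infty$.*

*(a) If $t/T_m\to\tau\in[0,\infty)$, then $\mathbb E\langle q_t,q_t^*\rangle\to e^{-2\Lambda\tau}$. The expectation is over data and frequencies.*

*(b) If $t/T_m\to\infty$, then $\Pi_t\to0$ in probability.*

The proof shows that the number of sign changes is asymptotically Poisson with mean $\Lambda\tau$. Equation (6) gives $\Lambda$.

### 5.3 Superiority of a single orthogonal block

**Theorem 3 (one block).** *Let $m=n\to\infty$ and $n\sigma^2\to0$. Keep $P$ and the means $\mu_s$ fixed, with the means in a fixed coordinate subspace, and put $D=\max_{i,j}|\mu_i-\mu_j|$. Suppose that $2\sigma^2\log t\to\rho^2$ with $\rho>0$. The following limits hold in probability.*

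*(a) With orthogonal frequencies and $\rho>\pi/2$, we have $\Pi_t^{\max}\to0$.*

*(b) With orthogonal frequencies and $\rho<\pi/2-D$, the initialized network satisfies $|q_t-q_t^*|\to0$.*

*(c) With independent frequencies and $\rho>5/4$, the initialized network satisfies $\Pi_t\to0$.*

Parts (b) and (c) separate the two schemes whenever $D<\pi/2-5/4\approx0.32$. The ratio of their logarithmic lifetimes is then at least $\frac{16}{25}(\pi/2-D)^2$, which exceeds $3/2$ for $D\le0.03$. By (a) and (b), training can improve the orthogonal exponent only by a factor $1+O(D)$.

### 5.4 Restoring the sign

**Theorem 4 (uniform accuracy).** *Fix a hidden Markov setting. Under either sampling scheme, the initialized network satisfies*

$$\lim_{m\to\infty}\ \sup_{t\ge1}\ \mathbb E\big|\operatorname{sign}(f^\top q_t)\,q_t-q_t^*\big|=0.$$

The vector $f$ is determined by observable moments. It is the minimum-norm solution of $f^\top\mathbb E[\phi_t\eta_t^\top]=\mathbb E\eta_t^\top$.

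## 6 Discussion

Exponential concentration of a kernel estimate does not give an exponential lifetime. For planar observations whose noise level equals the bandwidth, $T_m=m$. Doubling the number of features then only doubles the usable horizon. Wider kernels increase $\gamma$, so tests on short trajectories can miss the effect entirely.

Theorems 2 and 3 differ in where the sign is lost. With many features, it is lost at distant observations, where the terms of an orthogonal block are asymptotically uncorrelated. With one block, it is lost at bounded distance. There Bessel's inequality keeps the orthogonal kernel estimate positive up to radius $\pi/2-o(1)$, while the independent estimate is already negative at radius $5/4+o(1)$.

Our results are theoretical, and we report no experiments. They do not cover a trained additive bias, and Theorems 2–4 do not include estimation error from finite training data.

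## 7 Conclusions

A PSRNN of the form (1) with random Fourier features eventually loses all value for a fixed affine readout, whatever its weights. We determined when this happens at initialization. Orthogonality can delay it exponentially with one block of features, and has no first-order effect with many. One extra inner product at the readout removes the problem. The best lifetime attainable by training when $m\gg n$ remains open.

# Appendix

## 8 Proof of Theorem 1

For a probability measure $\nu$ on a Euclidean space, define

$$\beta(\nu)=\sup_M\Big|\int\operatorname{dir}(Mv)\,d\nu(v)\Big|,$$

where $M$ ranges over linear maps into Euclidean spaces. If $\nu$ is symmetric, then $\beta(\nu)=0$.

**Lemma 1.** *Suppose that $q_t$ is the direction of a multilinear function of $F(o_1),\dots,F(o_{t-1})$. Suppose that for each $y$ in a set $S$ there is a probability measure $\nu_y$ with*

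$$N(y,\sigma^2I)\ge p\,\nu_y\qquad\text{and}\qquad\beta(F_*\nu_y)\le\varepsilon.$$

*Then $\Pi_t\le\mathbb E(1-p)^{N_t}+\varepsilon$, where $N_t=\#\{r<t:x_r\in S\}$.*

*Proof.* Condition on $x$. At each time $r<t$ with $x_r\in S$, toss a coin with heads probability $p$. Draw $o_r$ from $\nu_{x_r}$ on heads, and from the normalized remainder on tails. No head occurs with probability $(1-p)^{N_t}$.

If a head occurs, condition also on all coins and on all observations except the one at the first head. Then $q_t=\operatorname{dir}(MF(o_r))$, with $M$ fixed and $o_r\sim\nu_{x_r}$. Its conditional mean has norm at most $\varepsilon$. ∎

The matrix $M$ may be arbitrarily ill-conditioned. The next lemma shows that this is harmless.

**Lemma 2.** *Let $\nu_j\to\nu$ weakly in a fixed Euclidean space. If $\nu$ is symmetric and gives no mass to any proper linear subspace, then $\beta(\nu_j)\to0$. For random $\nu_j$, the same holds with both limits in probability.*

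*Proof.* By polar decomposition and scaling, it suffices to consider square matrices of norm one. If the claim fails, then along a subsequence there are $M_j\to M\ne0$ with $|\int\operatorname{dir}(M_jv)\,d\nu_j|\ge\varepsilon$.

Realize $v_j\sim\nu_j$ and $v\sim\nu$ so that $v_j\to v$ almost surely. Since $Mv\ne0$ almost surely, the integrals converge to $\mathbb E\operatorname{dir}(Mv)=0$, a contradiction. The random version follows by taking almost surely convergent subsequences. ∎

Let $H$ be the closure of $\{(w_i^\top a)_i:a\in\mathbb R^n\}$ in $(\mathbb R/2\pi\mathbb Z)^m$. By Kronecker's theorem, $\theta\in H$ if and only if $\sum_ij_i\theta_i\in2\pi\mathbb Z$ for every integer relation $\sum_ij_iw_i=0$. Thus $(\pi,\dots,\pi)\in H$ exactly when there is no odd relation.

**No odd relation.** Choose $a_j$ with $w_i^\top a_j\to\pi$ modulo $2\pi$ for every $i$. Then $\omega(u+a_j)\to-\omega(u)$ uniformly in $u$. Let $u$ be uniform on the unit ball, and let $\nu_j$ be the equal mixture of the laws of $u$ and $u+a_j$.

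The measures $\omega_*\nu_j$ converge to the symmetrization of the law of $\omega(u)$. Work in the span of $\omega(\mathbb R^n)$. A nonzero linear functional on this span, composed with $\omega$, is a nonzero analytic function, so it vanishes only on a null set. Lemma 2 gives $\beta(\omega_*\nu_j)\to0$.

For each $j$ and $R$ there is $p>0$ with $N(y,\sigma^2I)\ge p\nu_j$ for all $|y|\le R$. By Poincaré recurrence, the signal visits this ball infinitely often, almost surely on $\{|x_1|\le R\}$. By (1), $q_t$ is the direction of $A(\omega(o_{t-1}))\cdots A(\omega(o_1))q_1$. Lemma 1 therefore gives

$$\limsup_t\Pi_t^{\max}\le\mathbb P(|x_1|>R)+\beta(\omega_*\nu_j).$$

Let $R,j\to\infty$.

**An odd relation.** Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $v=m^{-1/2}(e^{\mathrm i\theta_i})_i$, with $\theta$ Haar distributed on $H$. The laws of $v$ and $-v$ have disjoint supports. Since $v$ is bounded, some real linear form $c^\top v$ has a nonzero odd moment.

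Expanding in $\lambda$ shows that

$$\mathbb E\big[(c^\top v)(1+\lambda(c^\top v)^2)^{-1/2}\big]\ne0$$

for some small $\lambda>0$. For $M=(I+\lambda cc^\top)^{1/2}$, this quantity equals $c^\top M^{-1}\mathbb E\operatorname{dir}(Mv)$. Hence $\mathbb E\operatorname{dir}(Mv)\ne0$.

Take $A(z)=M\operatorname{diag}(z)M^{-1}$, where $\operatorname{diag}(z)$ acts by complex multiplication, and take $q_1=\operatorname{dir}(M\omega(0))$. Then

$$q_t=\operatorname{dir}\big(M\omega(o_1+\dots+o_{t-1})\big).$$

Given $x$, consider the Fourier coefficient of the phase vector at $j\in\mathbb Z^m$. It equals one if $\sum_ij_iw_i=0$. Otherwise its modulus is $\exp(-(t-1)\sigma^2|\sum_ij_iw_i|^2/2)\to0$. The phases therefore converge in law to Haar measure on $H$, and $\Pi_t\to|\mathbb E\operatorname{dir}(Mv)|>0$. ∎

## 9 Proof of Theorem 2

### 9.1 The filter between sign changes

On positive vectors, Hilbert's projective metric is

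$$d_H(b,b')=\log\max_{i,j}\frac{b_ib'_j}{b_jb'_i}.$$

Positive diagonal matrices preserve it. By Birkhoff's theorem, the strictly positive matrices $P$ and $P^\top$ contract it by a factor $\kappa\in(0,1)$. Both map nonzero nonnegative vectors to vectors whose coordinate ratios are at most $1/p_0$.

Let $\mathcal C$ be the cone of positive vectors with coordinate ratios at most $3/p_0$. It has finite $d_H$-diameter and contains every $b_t^*$. For $0<\delta\le p_0^2/(6k)$, call $o$ *$\delta$-good* if

$$|\hat\ell(o)-\ell(o)|_\infty\le\delta\,|\ell(o)|_\infty.$$

In this subsection, constants $C$ depend only on $P$ and on the bound for the condition number of $U$.

**Lemma 3.** *Suppose that $\epsilon b_r\in\mathcal C$ with $\epsilon=\pm1$, and that $o_r,\dots,o_{r+J-1}$ are $\delta$-good. Then $\epsilon b_{r+J}\in\mathcal C$, and*

$$d_H(\epsilon b_{r+J},b^*_{r+J})+|\epsilon q_{r+J}-q^*_{r+J}|\le C(\delta+\kappa^J).$$

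*For $r=1$, the term $\kappa^J$ can be omitted.*

*Proof.* Let $b\in\mathcal C$ and consider a $\delta$-good observation. Each coordinate of $P\operatorname{diag}(\ell)b$ is at least $p_0|\ell|_\infty\min_ib_i$. Replacing $\ell$ by $\hat\ell$ changes it by at most $k\delta|\ell|_\infty\max_ib_i$. The relative change is at most $3k\delta/p_0^2\le1/2$.

The perturbed image thus lies in $\mathcal C$, within $d_H$-distance $C\delta$ of the exact image. Iterate using the contraction. Finally, $b\mapsto\operatorname{dir}(Ub)$ is $C$-Lipschitz on $(\mathcal C,d_H)$. ∎

Extend the data to all integer times. The sets

$$P^\top\operatorname{diag}\ell(o_{r+1})\cdots P^\top\operatorname{diag}\ell(o_{r+J})\,P^\top(\mathbb R_+^k\setminus\{0\})$$

decrease with $J$ and have diameter at most $C\kappa^J$. They determine a probability vector $v_r$, which depends only on observations after time $r$. In the same way, the exact filter started in the infinite past determines a probability vector $\bar b_r$, which depends only on observations before time $r$. All entries of both vectors are at least $p_0/k$.

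**Lemma 4.** *Fix $J$, and let*

$$\hat Q=P\operatorname{diag}\hat\ell(o_{r+J})\cdots P\operatorname{diag}\hat\ell(o_{r+1})\,P.$$

*With probability tending to one as $m\to\infty$, every $u$ with $|v_r^\top u|>C\kappa^J|u|$ satisfies $\hat Qu\in\operatorname{sign}(v_r^\top u)\,\mathcal C$.*

*Proof.* Let $Q$ be the same product with $\ell$ in place of $\hat\ell$. Its normalized rows are within $O(\kappa^J)$ of $v_r$. If $C$ is large enough, it follows that

$$\frac{(Qu)_i}{(Q\mathbf 1)_i\,v_r^\top u}\in[2/3,\,4/3]\qquad\text{for all }i.$$

The coordinate ratios of $Q\mathbf 1$ are at most $1/p_0$, so those of $Qu$ are at most $2/p_0$.

The law of the positive matrix $Q$ does not depend on $m$. Moreover $\hat Q-Q\to0$ in probability, because $\operatorname{Var}\hat g(z)\le n/m$ for all $z$. Hence $(\hat Qu)_i/(Qu)_i\to1$ in probability, uniformly over the stated $u$. ∎

### 9.2 Distant observations

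Let $g_2$ denote $g$ with $\sigma^2$ replaced by $2\sigma^2$. Let $G\sim N(0,\Sigma)$, where $\Sigma_{ij}=\frac12g_2(\mu_i-\mu_j)$. This Gaussian kernel matrix is positive definite, since the means are distinct.

**Lemma 5.** *Let finitely many points $z_a=z_a(m)$ satisfy $|z_a|\to\infty$, and $|z_a\pm z_b|\to\infty$ for $a\ne b$. Under either scheme, the vectors $\sqrt m\,(\hat\ell-\ell)(z_a)$ converge jointly in law to independent copies of $G$.*

*Proof.* Put $X(w,z)=e^{-\sigma^2|w|^2/2}\cos(w^\top z)$. Then $\mathbb EX(w,z)=g(z)\to0$ as $|z|\to\infty$, and

$$\mathbb E\,X(w,z)X(w,z')=\tfrac12g_2(z-z')+\tfrac12g_2(z+z').$$

For distinct members $w,w'$ of a block, integrate first over the length of $w$. This gives

$$|\mathbb E\,X(w,z)X(w',z')|\le\mathbb E|\psi(u^\top z)|,$$

where $u$ is uniform on the sphere and $\psi(a)=\mathbb E[e^{-\sigma^2R^2/2}\cos(Ra)]$ with $R\sim\chi_n$. As $|z|\to\infty$, the bound tends to zero by the Riemann–Lebesgue lemma and bounded convergence.

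The covariances therefore have the stated limits. The blocks are independent and bounded, so Lindeberg's theorem applies. ∎

By conditioning, the lemma extends to random points that are independent of the frequencies and satisfy its hypotheses in probability. This covers bounded shifts of points with diverging norms and independent, absolutely continuous directions. Here we use $n\ge2$.

Put $Y_r=\sqrt m\,g(\xi_r)$. The event $Y_r\le y$ is the event $|\xi_r|^2/\sigma^2\ge2\gamma\log(mg(0)^2/y^2)$. Since $\mathbb P(\chi_n^2\ge2u)\sim u^{n/2-1}e^{-u}/\Gamma(n/2)$, for fixed $y>0$ we obtain

$$T_m\,\mathbb P(Y_r\le y)\to c_0y^{2\gamma},\qquad c_0=\frac{\gamma^{n/2-1}(1+\sigma^2)^{n\gamma}}{\Gamma(n/2)}.\tag{4}$$

The same tail estimate gives $T_m\mathbb P(Y_r\le y)\le C'y^{2\gamma}$ for all $y\ge1$, with $C'$ independent of $m$ and $y$.

Hoeffding's inequality for the $m/n$ block averages gives

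$$\mathbb P(o_r\text{ is not }\delta\text{-good}\mid\text{data})\le2k\,e^{-\delta^2m|\ell(o_r)|_\infty^2/(2n)}\le2k\,e^{-\delta^2Y_r^2/(2n)}.\tag{5}$$

Let $\mathcal N_s$ be the set of unit vectors $u$ with $u^\top(\mu_j-\mu_s)<0$ for all $j\ne s$. Let $\Omega_s$ be its normalized spherical measure, so that $\sum_s\Omega_s=1$. Put $\alpha_j=\bar b_{0,j}\,v_{0,j}$ and take $G$ independent of the data. Writing $a_-=\max(-a,0)$, the constant in Theorem 2 is

$$\Lambda=c_0\,\mathbb E\Big[\Omega_{s_0}\Big(\frac{(\alpha^\top G)_-}{\alpha_{s_0}}\Big)^{2\gamma}\Big].\tag{6}$$

It is positive and finite because $(p_0/k)^2\le\alpha_j\le1$.

### 9.3 Proof of (a)

Fix $\delta$ and integers $L,J\ge1$. Call a time $r<t$ an *outlier* if $Y_r\le L$.

**Ordinary times.** By (5) and the uniform bound following (4), the expected number of non-outliers that are not $\delta$-good is at most

$$2kC'\,\frac t{T_m}\sum_{j\ge L}(j+1)^{2\gamma}e^{-\delta^2j^2/(2n)}.\tag{7}$$

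If $\tau=0$, then with probability tending to one there are no outliers and all observations are good. Lemma 3 with $r=1$ proves (a) on letting $\delta\to0$. Assume from now on that $\tau>0$.

**Outliers.** The outlier indicators are i.i.d. and independent of the hidden chain and of the noise directions. By (4), their number converges to a Poisson variable of mean $\tau c_0L^{2\gamma}$. Their distances from one another, and from $1$ and $t$, diverge in probability. Their values $Y_r$ converge to independent copies of a variable $Y$ with distribution function $(y/L)^{2\gamma}$ on $[0,L]$.

At an outlier with $s_r=s$, we have $|\xi_r|\to\infty$ and

$$\sqrt m\,\ell_j(o_r)=Y_r\exp\Big(\frac{2\xi_r^\top(\mu_j-\mu_s)-|\mu_j-\mu_s|^2}{2(1+\sigma^2)}\Big).$$

If $\operatorname{dir}(\xi_r)\notin\mathcal N_s$, some coordinate diverges in probability. By (5), the observation is then $\delta$-good with probability tending to one.

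Call the remaining outliers *exposed*. At these, $\sqrt m\,\ell(o_r)-Y_re_s\to0$ in probability. Define

$$Z_r=\sum_j\bar b_{r,j}\,v_{r,j}\,\sqrt m\,\hat\ell_j(o_r).$$

The vectors $\bar b_r,v_r$ are uniformly approximated by functions of a finite window that excludes $o_r$. The chain is mixing, and conditioning a noise variable not to be an outlier changes its law by $o(1)$ in total variation. Thus the triples $(s_r,\bar b_r,v_r)$ at the outliers converge to independent copies of $(s_0,\bar b_0,v_0)$.

By Lemma 5, the $Z_r$ at exposed outliers converge jointly to independent variables of the form $\alpha_sY+\alpha^\top G$. These have no atom at zero. By Poisson thinning, the number $N$ of exposed outliers with $Z_r<0$ converges to a Poisson variable of mean $\tau\Lambda_L$, where

$$\Lambda_L=c_0\,\mathbb E\Big[\Omega_{s_0}\min\Big(L,\frac{(\alpha^\top G)_-}{\alpha_{s_0}}\Big)^{2\gamma}\Big]\ \uparrow\ \Lambda\qquad(L\to\infty).$$

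**Passing an exposed outlier.** Suppose that $\epsilon b_{r-J}\in\mathcal C$. For every fixed $\delta'>0$, the $J$ observations before $r$ are $\delta'$-good with probability tending to one. By Lemma 3, $\epsilon b_r/|b_r|_1$ is within $C\kappa^J+o_{\mathbb P}(1)$ of $\bar b_r$.

The vector $\sqrt m\,\hat\ell(o_r)$ is bounded in probability. Hence

$$u=\sqrt m\operatorname{diag}(\hat\ell(o_r))\,\epsilon b_r/|b_r|_1$$

is bounded in probability, and $v_r^\top u=Z_r+O_{\mathbb P}(\kappa^J)+o_{\mathbb P}(1)$. Lemma 4 now gives

$$b_{r+J+1}\in\epsilon\operatorname{sign}(Z_r)\,\mathcal C,$$

outside an event whose probability vanishes as $m\to\infty$ and then $J\to\infty$.

**Conclusion.** Apply this at each exposed outlier, and apply Lemma 3 between them. We obtain

$$|q_t-(-1)^Nq_t^*|\le C(\delta+\kappa^J),$$

outside the exceptional events above and an event of probability at most (7). Moreover $\mathbb E(-1)^N\to e^{-2\tau\Lambda_L}$. Let $m\to\infty$, $J\to\infty$, $L\to\infty$ and $\delta\to0$, in that order. ∎

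### 9.4 Proof of (b)

Choose $s$ with $\Omega_s>0$. By (4), we can choose $y_m\to0$ so slowly that $p_m=\Omega_s\mathbb P(Y_1\le y_m)$ satisfies $tp_m\to\infty$.

Let $\nu_m$ be the law of $\mu_s+\xi_1$ conditioned on $Y_1\le y_m$ and $\operatorname{dir}(\xi_1)\in\mathcal N_s$. Then $N(\mu_s,\sigma^2I)\ge p_m\nu_m$. On the support of $\nu_m$ the nearest mean is $\mu_s$, so $\sqrt m\,|\ell|_\infty\le y_m$.

Put $F=\sqrt m\,\hat\ell$, and apply Lemma 5 to two independent samples from $\nu_m$. For every bounded continuous $h$, the random variable $\int h(F)\,d\nu_m$ has mean tending to $\mathbb Eh(G)$ and second moment tending to $(\mathbb Eh(G))^2$. Thus $F_*\nu_m\to N(0,\Sigma)$ weakly in probability. Lemma 2 gives $\beta(F_*\nu_m)\to0$ in probability.

Apply Lemma 1 to (3) with $S=\{\mu_s\}$. Since $N_t/t$ tends to the positive stationary probability of $s$, both terms in its bound vanish. ∎

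## 10 Proof of Theorem 3

We use two standard Gaussian estimates. Under either scheme, $\max_i\big||w_i|^2/n-1\big|\to0$ in probability. The matrix with rows $w_i$ has operator norm at most $3\sqrt n$ with probability tending to one.

On the latter event, $\hat g$ is $3$-Lipschitz by Cauchy–Schwarz. Since $n\sigma^2\to0$, it also differs by $o_{\mathbb P}(1)$, uniformly in $z$, from

$$\hat K(z)=\frac1n\sum_i\cos(w_i^\top z).$$

Let $\mathcal E$ be a fixed coordinate subspace, of dimension $d\ge1$, containing the means.

**(a)** Put $a=\pi\sum_iw_i/|w_i|^2$. Orthogonality gives $\omega(o+a)=-\omega(o)$ and $|a|^2=\pi^2\sum_i|w_i|^{-2}\to\pi^2$.

Let $\varphi_y$ be the density of $N(y,\sigma^2I)$, and put $h_y(o)=\min(\varphi_y(o),\varphi_y(o+a))$. Its integral is $p=2\Phi(-|a|/(2\sigma))$, where $\Phi$ is the standard normal distribution function.

Let $\nu_y$ have density $(h_y(o)+h_y(o-a))/(2p)$. Then $p\nu_y\le N(y,\sigma^2I)$, and $\omega_*\nu_y$ is symmetric. Lemma 1 with $S=\mathbb R^n$ yields

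$$\Pi_t^{\max}\le\big(1-2\Phi(-|a|/(2\sigma))\big)^{t-1}.$$

Since $2\sigma^2\log p\to-\pi^2/4$, this tends to zero when $\rho>\pi/2$.

**(b)** For all real $u$, we have $\cos u\ge\pi/4-u^2/\pi$. Indeed, the difference is even, decreases on $[0,\pi/2]$, increases afterwards, and vanishes at $\pi/2$. Bessel's inequality therefore gives

$$\hat K(z)\ge\frac\pi4-\frac{\max_i|w_i|^2}{\pi n}\,|z|^2.$$

Choose $\rho'$ with $\rho<\rho'<\pi/2-D$. With probability tending to one, $\hat g>0$ on the ball of radius $\rho'+D$. Gaussian concentration gives

$$\mathbb P\Big(\max_{r<t}|\xi_r|>\rho'\Big)\le t\exp\Big(-\frac{(\rho'-\sigma\sqrt n)^2}{2\sigma^2}\Big)\to0.$$

So with probability tending to one, every $\hat\ell_s(o_r)$ with $r<t$ is positive, and $b_r\in\mathcal C$ for all $r\le t$.

For fixed $z\in\mathcal E$, the vector $(w_i^\top z)_i$ has the law of $(|z||w_i|\zeta_i/|\zeta|)_i$, with $\zeta\sim N(0,I_n)$ independent of the lengths. The law of large numbers gives $\hat g(z)\to e^{-|z|^2/2}$, which is also the limit of $g(z)$.

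Since $|\xi_r|\to0$ in probability and $\hat g$ is Lipschitz, the last $J$ observations are $\delta$-good with probability tending to one, for any fixed $J$ and $\delta$. Lemma 3 completes the proof.

**(c)** We construct a translation of length $5/4+o(1)$ that approximately multiplies the likelihood vector by a negative constant.

Write $\mathbb R^n=\mathcal E\oplus\mathbb Re\oplus\mathcal E'$ with $e$ a unit vector, and correspondingly $w_i=(w_i^{\mathcal E},\zeta_i,w_i')$. Using a signed average, as in the Hebb rule, put

$$\epsilon_i=\operatorname{sign}\zeta_i,\qquad \bar w=\frac1n\sum_i\epsilon_iw_i',\qquad z=\tfrac34e+\bar w.$$

The vectors $\epsilon_iw_i'$ are i.i.d. standard Gaussian and independent of $(w_i^{\mathcal E},\zeta_i)_i$. Hence $|\bar w|\to1$ and $|z|\to5/4$ in probability.

Given $\bar w$, the numbers $\epsilon_i(w_i')^\top\bar w$ have the joint law of $|\bar w|^2+|\bar w|(\zeta_i'-\bar\zeta')$. Here the $\zeta_i'$ are new independent standard normals and $\bar\zeta'$ is their average. The law of large numbers gives, for fixed $y\in\mathcal E$,

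$$\hat g(y)\to e^{-|y|^2/2},\qquad\hat g(y+z)\to c_1e^{-|y|^2/2},\qquad c_1=e^{-1/2}\,\mathbb E\cos\big(1+\tfrac34|\zeta_1|\big).\tag{8}$$

By the Lipschitz bound, these limits in probability are uniform on compact subsets of $\mathcal E$.

We claim that $c_1<0$. For $a\ge0$,

$$\mathbb E\cos(1+a|\zeta_1|)=e^{-a^2/2}\Big(\cos1-\sqrt{2/\pi}\,\sin1\int_0^ae^{u^2/2}\,du\Big).$$

The integral is at least $a+a^3/6$. At $a=3/4$ we have $\sqrt{2/\pi}\,(a+a^3/6)>0.65>\cot1$, which proves the claim.

Fix $\eta>0$ with $5/4+\eta<\rho$. Let $y$ be uniform on the $\eta$-ball of $\mathcal E$. Independently, let $\xi^\perp$ be $N(0,\sigma^2I)$ on $\mathcal E^\perp$, conditioned on $|\xi^\perp|\le\eta$. Let $\nu$ be the equal mixture of the laws of

$$\mu_1+y+\xi^\perp\qquad\text{and}\qquad\mu_1+y+\xi^\perp+z.$$

We have $z\in\mathcal E^\perp$ and $|y|^2+|\xi^\perp+z|^2-|\xi^\perp|^2\le(|z|+\eta)^2$. The conditioning event has probability tending to one, and $(2\pi\sigma^2)^{-d/2}\to\infty$. Comparing densities therefore gives, for large $n$,

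$$N(\mu_1,\sigma^2I)\ge p\nu,\qquad p=\exp\Big(-\frac{(|z|+\eta)^2}{2\sigma^2}\Big).$$

Thus $tp\to\infty$ in probability.

Take $F=\operatorname{dir}\circ\,\hat\ell$, since positive rescaling of $\hat\ell$ does not affect $q_t$. By (8), the Lipschitz bound and $|\xi^\perp|\to0$, the measure $F_*\nu$ converges weakly in probability to the symmetrization of the law of

$$\operatorname{dir}\big((e^{-|\mu_1+y-\mu_s|^2/2})_{s\le k}\big).$$

Distinct translates of a Gaussian are linearly independent analytic functions on $\mathcal E$. This limit therefore gives no mass to proper subspaces. Lemmas 2 and 1, with $S=\{\mu_1\}$, give $\Pi_t\to0$ in probability. ∎

## 11 Proof of Theorem 4

It suffices to prove convergence along every sequence $t=t_m$. For bounded $t$, it follows from $\hat\ell(o_r)-\ell(o_r)\to0$ in probability. We may therefore assume that $t\to\infty$. Fix $J$ and put $r=t-2J-1$.

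The functions $\ell_s$ are linearly independent and analytic. Compactness of the unit sphere gives

$$\Psi(\varepsilon):=\max_s\sup_{|c|=1}\mathbb P\big(|c^\top\ell(\mu_s+\xi_r)|\le\varepsilon\big)\to0\qquad(\varepsilon\to0).$$

Almost surely $b_r\ne0$, because $P$ is invertible and the nonzero analytic function $\hat g$ vanishes only on a null set. Put $u=\operatorname{diag}(\ell(o_r))\operatorname{dir}(b_r)$, so that $|u|\le1$. Then

$$v_r^\top u=c^\top\ell(o_r),\qquad c=\operatorname{diag}(v_r)\operatorname{dir}(b_r),\qquad|c|\ge p_0/k.$$

The pair $(c,s_r)$ is independent of $\xi_r$. With $C$ as in Lemma 4, it follows that $|v_r^\top u|>2C\kappa^J$ with probability at least $1-\Psi(2Ck\kappa^J/p_0)$.

Replacing $\ell(o_r)$ by $\hat\ell(o_r)$ changes $u$ by $o_{\mathbb P}(1)$. Lemma 4 therefore puts $b_{r+J+1}$ in $\mathcal C\cup(-\mathcal C)$ with probability at least $1-\Psi(2Ck\kappa^J/p_0)-o(1)$.

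The remaining $J$ observations are $\delta$-good with probability tending to one. On these events, Lemma 3 gives a sign $\epsilon$ with $\epsilon b_t\in\mathcal C$ and

$$|\epsilon q_t-q_t^*|\le C(\delta+\kappa^J).$$

Since $f^\top Ub_t=\mathbf 1^\top b_t$, this sign is $\operatorname{sign}(f^\top q_t)$. Let $m\to\infty$, then $J\to\infty$ and $\delta\to0$. ∎
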